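# Calibrating Cluster Labels without Consistency: A Phase Transition in Set Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted conformal clustering covers the latent cluster label up to a loss equal to the error of an estimated conditional label law. We ask whether that law has to be estimated at all. We assume only that each cluster satisfies the Gaussian isoperimetric inequality at a known scale. The label law is then not identifiable, so no estimator makes the loss vanish. Nevertheless, we show that unlabeled data can calibrate any clustering algorithm to the nominal level, in finite samples and for any dimension and number of clusters. We then determine, up to constants, the smallest excess set size compatible with this guarantee when the data come from two Gaussians at distance $\Delta$. If the Bayes rule assigns each mean to its own cluster, the excess is of order $n^{-1/2}$, as if the labels were observed. If it assigns both means to the larger cluster, the excess is of order $\sqrt{\log n}\,e^{-\Delta\sqrt{2\log n}}$, and at the transition it is of order $e^{-\Delta\sqrt{2\log n}}$. One procedure attains all three rates.

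## 1 Introduction

A confidence set for a cluster label shows which assignments can be trusted and which are ambiguous. In classification, conformal prediction supplies such sets for any classifier, because a labeled calibration sample reveals the classifier's mistakes. In clustering, the calibration sample has no labels, and it is less clear what it can reveal.

Recently, Hur, Nath and Allen [5] calibrated on labels sampled from a stochastic clustering algorithm. They bounded the coverage loss by a consistency term and a stability term. Nath, Hur and Allen [12] removed the stability term by clustering an augmented calibration set and reweighting it toward an estimated label law. They regard the remaining consistency requirement as intrinsic to the problem, while noting that consistency is poorly understood for nonlinear clusters. Other guarantees for latent labels rely on a parametric mixture [9] or on a model for the errors of a binary clustering rule [8].

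In this paper, we ask whether sets can be valid, and as small as the oracle's, in a model where the label law cannot be learned. Our starting point is that a cluster cannot be cut without leaving mass near the cut. This idea is due to the literature on expansion. Closest to our work, Wei et al. [15] bound the error of a minimizer of an input-consistency objective by a constant, at least two, times the mass near the true class boundaries. Their examples include bi-Lipschitz images of Gaussians. Oracle size requires an observable bound that loses no constant, even when the clusters overlap. Observable certificates were developed by Meilă and Zhang [11], with the optimizer of a loss as the target. Tails were used to identify mixtures, together with an exclusion restriction, by Jochmans, Henry and Salanié [6].

**Our Contribution.** First, we give a calibration procedure that has no coverage loss on a nonparametric class where the loss bounds of [5, 12] cannot vanish. Second, we show that it attains the oracle size at every two-component Gaussian mixture of the given scale, although the label law is unidentified even there. Finally, we find the optimal rate of this convergence among all valid procedures. This is our main result. The rate jumps from parametric to slower than every power of $n$ when the ratio of the cluster weights reaches $e^{\Delta^2/2}$.

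## 2 Isoperimetric Calibration: Coverage Guarantees

### 2.1 Problem Formulation

Let $(X,Y^*)\sim P$ on $\mathbb R^p\times[K]$ with $K$ known. Cluster $k$ has weight $\pi_k$ and law $P_k$. We observe $2n$ independent copies of $X$, where $n\ge3$, split equally into training and calibration sets. For $\mathcal C:\mathbb R^p\to2^{[K]}$, define
$$\mathrm{cov}_P(\mathcal C)=\max_{\sigma\in\mathcal S_K}P\big(\sigma(Y^*)\in\mathcal C(X)\big),\qquad \mathrm{size}_P(\mathcal C)=E_P|\mathcal C(X)|.$$
The maximizing permutation is the oracle alignment of [5, 12], and their target is
$$\mathbb E\,\mathrm{cov}_P(\hat{\mathcal C})\ge1-\alpha.\tag{1}$$
We also use its training-conditional form [14],
$$\mathbb P\big(\mathrm{cov}_P(\hat{\mathcal C})\ge1-\alpha\big)\ge1-\delta.\tag{2}$$
For $n>1/\alpha$, guarantee (2) with parameters $(\alpha-1/n,1/n)$ implies (1). We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

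**Definition 1 (Cohesive clusters).** A law $Q$ on $\mathbb R^p$ is *cohesive* if
$$Q\{x:\mathrm{dist}(x,A)\le h\}\ge\Phi\big(\Phi^{-1}(Q(A))+h\big)$$
for all Borel sets $A$ and all $h>0$. Let $\mathcal P_K$ be the class of all $P$ whose $K$ clusters are cohesive.

By the Gaussian isoperimetric inequality [1], standard Gaussian measures are cohesive, and hence so are their images under 1-Lipschitz maps. These images include Gaussians with covariance at most $I_p$ and 1-strongly log-concave laws [2]. After rescaling, they also include noisy moons, noisy circles and the outputs of Lipschitz generative networks. The class $\mathcal P_K$ restricts neither the weights nor the separation of the clusters.

**Remark 1.** The unit of length in Definition 1 is an input, and a larger unit gives a weaker assumption. Some input of this kind is needed. If the unit is so large that the law of $X$ is itself cohesive, then uniform labels independent of $X$ are allowed, and coverage forces size $K(1-\alpha)$.

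### 2.2 Prelude: Estimated Label Laws and Their Limitations

The weighted procedure of [12] covers a label drawn from its estimate $\widehat P_{Y|X}$. For the true label, Theorem 2 of [12] gives (1) up to the loss
$$\min_{\sigma\in\mathcal S_K}\mathbb E\,d_{\mathrm{TV}}\big(\widehat P_{Y|X}(\cdot\mid X),\,\sigma\circ P_{Y|X}(\cdot\mid X)\big).\tag{3}$$
Throughout, $P^0\in\mathcal P_2$ denotes the mixture with clusters $N(\theta_1,I_p)$ and $N(\theta_2,I_p)$, weights $\pi_1\ge\pi_2>0$, and $\Delta=\|\theta_1-\theta_2\|>0$.

**Proposition 1 (No consistent estimator exists).** *There is a law in $\mathcal P_2$ with the same $X$-marginal as $P^0$ under which $Y^*$ is a function of $X$. For every estimator and every $n$, the loss (3) under one of these two laws is at least half the Bayes error of $P^0$.*

All proofs are deferred to the appendices. The same argument applies to the consistency term of [5]. On $\mathcal P_K$, we must therefore bound coverage without estimating the label law.

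### 2.3 A Label-Free Construction

We use the training set only to build 1-Lipschitz scores $g_1,\dots,g_K$ with $g_j+g_k\le0$ for $j\ne k$. Any clustering $D_1,\dots,D_K$ of the training points provides such scores:
$$g_j(x)=\tfrac12\Big[\min_{k\ne j}\mathrm{dist}(x,D_k)-\mathrm{dist}(x,D_j)\Big].$$
Signed distances to the cells of a classifier also qualify. We calibrate the thresholds in $\mathcal C_t(x)=\{j:g_j(x)>t_j\}$.

Let $H_j(s)=P(g_j(X)>s)$, and let $\hat H_j$ be its empirical version on the calibration set. Put
$$\mathcal T=\lceil\sqrt n\rceil^{-1}\mathbb Z\cap[-\log n,\log n],\qquad \varepsilon=\sqrt{\frac{\log(4K/\delta)}{2n}},\qquad \varepsilon'=\sqrt{\frac{\log(4K|\mathcal T|/\delta)}{n}}.$$
For $s\in\mathcal T$, let $[L_j(s),U_j(s)]$ be the set of $q\in[0,1]$ such that $|q-\hat H_j(s)|\le\varepsilon$ and $|q^{1/2}-\hat H_j(s)^{1/2}|\le\varepsilon'$.

Within a cohesive cluster, the tail of a score decays at least as fast as a Gaussian tail. Slow decay of $H_j$ over a window thus shows that some cluster lies deep inside the region $\{g_j>0\}$. To quantify this, let $\rho_h(v)=\Phi(v)/\Phi(v+h)$, which increases strictly from 0 to 1. For $0\le r\in\mathcal T$, define
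$$a_j(r)=\max_{\substack{s,s'\in\mathcal T\\ s<s',\ r\le s'}}\Big[s'+\rho_{s'-s}^{-1}\Big(\frac{L_j(s')}{U_j(s)}\Big)\Big]\in[-\infty,\infty).\tag{4}$$
Call $r$ *separating* if $a_j(r)+a_k(r)>0$ for all $j\ne k$. This observable condition ensures that different labels point to different true clusters.

Each cluster can then be summarized by a weight $w_j$ and a center $u_j$. Let $\Theta_r$ be the set of pairs $(w,u)$, with $w$ a probability vector and $u_j\in[a_j(r),\infty]$, such that for all $j$,
$$w_j\Phi(u_j-r)\le U_j(r),\qquad L_j(r)\le w_j\Phi(u_j-r)+\sum_{k\ne j}w_k\Phi(-u_k-r).\tag{5}$$
The covered mass of cluster $j$ can be bounded directly, or by subtracting the other clusters from $H_j$. Taking the better bound gives
$$\Gamma(t;w,u)=\sum_{j=1}^K\max\Big\{w_j\Phi(u_j-t_j),\ L_j(t_j)-\sum_{k\ne j}w_k\Phi(-u_k-t_j)\Big\}.\tag{6}$$

**Algorithm 1: Isoperimetric Calibration**

*Require:* covariates, and levels $\alpha,\delta\in(0,1)$.

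1. Cluster the training set and form the scores $g_1,\dots,g_K$.
2. Compute $L_j$, $U_j$ and $a_j$ on the calibration set.
3. Call $t\in\mathcal T^K$ *certified* if $\inf_{\Theta_r}\Gamma(t;\cdot)\ge1-\alpha$ for some separating $r\ge\|t\|_\infty$.
4. Return $\hat{\mathcal C}=\mathcal C_t$ for a certified $t$ minimizing $\sum_j\hat H_j(t_j)$. If there is none, return $\hat{\mathcal C}\equiv[K]$.

**Theorem 1 (Finite-sample coverage).** *For every $n$, $p$, $K$ and training algorithm, Algorithm 1 satisfies (2) for all $P\in\mathcal P_K$. On the same event of probability at least $1-\delta$, and for every separating $r$, the thresholds*
$$t_j=\min\{r,\ a_j(r)-\Phi^{-1}(1-\alpha)\}$$
*give coverage at least $1-\alpha$ within each cluster, after a permutation of the labels.*

Step 3 is an optimization in $2K-1$ variables, whatever the dimension $p$. The explicit thresholds in Theorem 1 avoid this optimization.

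**Remark 2.** The procedure can certify a hard, nonlinear clustering as it stands. Let $\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha)$. If each $j$ has a positive $h\in\mathcal T$ with $L_j(h)/U_j(0)\ge\Phi(z-h)/\Phi(z)$, then $a_j(0)\ge z$, so $t=0$ is certified. For $\alpha=0.1$, it suffices to confirm that 68% of each region $\{g_j>0\}$ has $g_j>1$.

## 3 Set Size: A Phase Transition

As in the theory of honest confidence intervals [3], we require validity on all of $\mathcal P_2$ and evaluate size at $P^0$. An oracle who knows $P^0$ minimizes size at coverage $1-\alpha$ by keeping the labels whose posterior probability exceeds a threshold [13]. Let $S^*$ be its size. With $\ell=\sqrt{2\log n}$, define
$$\psi_n=\begin{cases}n^{-1/2}&\text{if }\log(\pi_1/\pi_2)<\Delta^2/2,\\ e^{-\Delta\ell}&\text{if }\log(\pi_1/\pi_2)=\Delta^2/2,\\ \ell\,e^{-\Delta\ell}&\text{if }\log(\pi_1/\pi_2)>\Delta^2/2.\end{cases}$$

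**Theorem 2 (Upper bound).** *Let the data come from $P^0$. Suppose that $g_1=-g_2$ is affine with a unit gradient, and that $\mu_j=g_j(\theta_j)$ satisfy $|\mu_j|\le B$. Let $\vartheta=\Delta-|\mu_1+\mu_2|$ be the separation lost by projecting. Run Algorithm 1 with $\delta\ge1/n$ and any positive level in $[\alpha-1/n,\alpha]$. Then, with probability at least $1-\delta$ given the training set,*
$$\mathrm{size}_{P^0}(\hat{\mathcal C})\le S^*+C(\psi_n+\varepsilon+\vartheta),$$
*where $C$ depends only on $(\Delta,\pi_1,\alpha,B)$.*

**Theorem 3 (Lower bound).** *Fix $(\Delta,\pi_1,\alpha)$ and $\delta\in(0,1/2)$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, all $p$, and every possibly randomized procedure.*

*(a) If it satisfies (2) on $\mathcal P_2$, then $\mathrm{size}_{P^0}(\hat{\mathcal C})\ge S^*+c\psi_n$ with probability at least $1-2\delta$ under $P^0$. If $\log(\pi_1/\pi_2)<\Delta^2/2$, this holds even when the procedure sees the true labels.*

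*(b) If it satisfies (1) on $\mathcal P_2$ and $\log(\pi_1/\pi_2)\ge\Delta^2/2$, then $\mathbb E\,\mathrm{size}_{P^0}(\hat{\mathcal C})\ge S^*+c\psi_n$ under $P^0$.*

For spectral clustering, take $g_1$ to be the centered first principal component of the training set. Standard covariance concentration and the Davis–Kahan theorem [4] give $\mathbb E\vartheta=O(p/n)$, and $B=\Delta+1$ works outside an event of probability $O(p/n)$. Hence, for fixed $\delta$ and $p=O(n\psi_n)$, the optimal excess size under (2) has order $\psi_n$ in all three regimes. Under (1), the optimal expected excess is $O(\sqrt{\log n/n})$ in the first regime and has order $\psi_n$ in the other two. Algorithm 1 does not need to know the regime.

The transition has a simple explanation. One can transfer weight of order $\ell e^{-\Delta\ell}$ from the large cluster to the small one, keep both cohesive, and change the law of $X$ only beyond the range of the sample. The transferred points look like members of the small cluster, and they now need label 2 instead of label 1. If the oracle gives such points label 2 more often than label 1, the transfer raises coverage and can be ignored. Otherwise, every valid procedure must guard against it. For $\Delta=2$, the slow regime begins when the small cluster holds less than about 12% of the data.

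**Remark 3.** The first regime is stable under misspecification. There, the proof uses only the uniform closeness of the bands to the functions $H_j$ of $P^0$. If the true $H_j$ are uniformly within $\zeta$ of these, Theorem 2 holds with $\varepsilon+\zeta$ in place of $\varepsilon$. In particular, overstating the noise scale by a factor $1+\zeta$ costs $O(\zeta)$ in size and nothing in validity.

## 4 Discussion

Consistent estimation of the label law is needed neither for valid sets nor for oracle size. Under a one-sided geometric assumption, unlabeled data bound coverage directly. For two sufficiently balanced Gaussian clusters, they do so at the same rate as labeled data, whereas a rare overlapping cluster makes every valid procedure subpolynomially slow.

Our coverage guarantee holds for every $K$, but the optimality theory concerns two Gaussian clusters. The optimal size for $K\ge3$ remains open, as does the exact order under (1) in the first regime. We have not studied the procedure empirically.

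## A Theory of Isoperimetric Calibration

We use standard properties of the normal hazard $M=\phi/\bar\Phi$. It is strictly increasing and satisfies $M(s)>s$. As $s\to\infty$, both $M(s)/s$ and $M'(s)$ tend to 1. In particular,
$$(\log\rho_h)'(v)=M(-v)-M(-v-h)>0.$$

### A.1 Local Centers

The *local center* of a real random variable $V$ is
$$m(s)=s+\Phi^{-1}(\mathbb P(V>s))\in[-\infty,\infty],$$
so that $\mathbb P(V>s)=\Phi(m(s)-s)$.

**Lemma 1.** *If $X$ has a cohesive law and $g$ is 1-Lipschitz, then the local center of $g(X)$ is nonincreasing. Conversely, a law on $\mathbb R$ with nonincreasing local center is a 1-Lipschitz image of $N(0,1)$, so its product with $N(0,I_{p-1})$ is cohesive.*

*Proof.* Let $G$ be the distribution function. Monotonicity of $m$ means that $\Phi^{-1}(G(s+h))\ge\Phi^{-1}(G(s))+h$ for all $h>0$. This follows from Definition 1, since the $h$-neighborhood of $\{g\le s\}$ lies in $\{g\le s+h\}$. Conversely, this inequality shows that $T(z)=\inf\{s:G(s)\ge\Phi(z)\}$ satisfies $T(z)\le T(z+h)\le T(z)+h$. The map $T$ pushes $N(0,1)$ forward to $G$. ∎

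**Lemma 2.** *Let $P\in\mathcal P_K$, suppose that $L_j\le H_j\le U_j$ on $\mathcal T$ for all $j$, and let $r$ be separating. Then the true clusters can be renumbered so that $u_j:=r+\Phi^{-1}(P_j(g_j>r))\ge a_j(r)$ for all $j$.*

*Proof.* Fix $j$, let $(s,s')$ attain the maximum in (4), and put $h=s'-s$. Since $a_j(r)>-\infty$, we have $H_j(s')>0$. Let $v_k=\Phi^{-1}(P_k(g_j>s'))$ and $v=\max_kv_k$, and set $\rho_h(\infty)=1$. By Lemma 1,
$$P_k(g_j>s')=\Phi(v_k)\le\rho_h(v)\Phi(v_k+h)\le\rho_h(v)P_k(g_j>s).$$
Averaging with weights $\pi_k$ gives $\rho_h(v)\ge H_j(s')/H_j(s)\ge L_j(s')/U_j(s)$, so $s'+v\ge a_j(r)$. Thus, under some cluster $k(j)$, the local center of $g_j$ is at least $a_j(r)$ at $s'$. By monotonicity, the same holds at $r$ and at $0$.

The sets $\{g_j>0\}$ are disjoint. If $k(i)=k(j)$ for some $i\ne j$, then $\Phi(a_i(r))+\Phi(a_j(r))\le1$, which contradicts separation. Hence $j\mapsto k(j)$ is a permutation. ∎

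### A.2 The Gaussian Oracle

Choose coordinates in which $\theta_1=(-\Delta,0,\dots,0)$ and $\theta_2=0$. For the first coordinate, write
$$f_1(s)=\pi_1\phi(s+\Delta),\qquad f_2(s)=\pi_2\phi(s),\qquad f=f_1+f_2,\qquad \bar F(s)=\int_s^\infty f.$$
The oracle includes label $j$ on $R_j=\{f_j>\lambda f\}$, where $\lambda\in(0,1)$ is chosen to give coverage $1-\alpha$. These regions are $R_1=(-\infty,z_1-\Delta)$ and $R_2=(-z_2,\infty)$, with
$$\Delta z_j=\frac{\Delta^2}{2}+\log\frac{\pi_j}{\pi_k}-\log\frac{\lambda}{1-\lambda}.$$
Here and whenever $K=2$, $k$ denotes the label other than $j$. We have
$$\sum_j\pi_j\Phi(z_j)=1-\alpha,\qquad S^*=\sum_j\big[\pi_j\Phi(z_j)+\pi_k\Phi(z_j-\Delta)\big].$$
Define
$$\kappa_j=\Phi(z_j)-\Phi(z_k-\Delta).$$
This is the probability that a point of cluster $j$ receives label $j$, minus the probability that it receives label $k$. Since $z_1-z_2=(2/\Delta)\log(\pi_1/\pi_2)\ge0$, we have $\kappa_1>0$, and $\kappa_2$ has the sign of $\Delta^2/2-\log(\pi_1/\pi_2)$.

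**Lemma 3.** *Let $P'$ be obtained from $P^0$ by replacing $f_j$ with $\tilde f_j=f_j+e_j$, leaving the other coordinates independent and standard normal. Suppose that $|e_j|\le\zeta f$ on an interval whose complement has mass at most $1/n$ under both laws. Put $D=-\sum_j\int_{R_j}e_j$. Then, for every $\mathcal C$,*
$$\lambda\big(\mathrm{size}_{P^0}(\mathcal C)-S^*\big)\ge\mathrm{cov}_{P'}(\mathcal C)-(1-\alpha)+D-C(\zeta^2+1/n),$$
*where $C$ depends only on $(\Delta,\pi_1,\alpha)$.*

*Proof.* For either alignment, pointwise maximization gives
$$\mathrm{cov}_{P'}(\mathcal C)-\lambda\,\mathrm{size}_{P^0}(\mathcal C)\le\sum_j\int(\tilde f_j-\lambda f)_+.$$
Apply $(y+e)_+\le(y+e)1\{y>0\}+|e|1\{|y|\le|e|\}$ with $y=f_j-\lambda f$ and $e=e_j$. The first terms integrate and sum to $1-\alpha-\lambda S^*-D$.

The posterior log-odds are affine with slope $\pm\Delta$, and $f$ is bounded. Hence $\{|f_j/f-\lambda|\le\zeta\}$ has $f$-mass $O(\zeta)$. The second terms therefore contribute $O(\zeta^2)$ on the interval and at most $2/n$ outside it. ∎

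## B Proofs

### B.1 Proof of Proposition 1

Choose $s_0$ with $\bar F(s_0)=\pi_2$, and assign label 2 exactly when the first coordinate exceeds $s_0$. Under the new cluster 2, the local center $m$ of this coordinate is $+\infty$ for $s\le s_0$. For $s>s_0$,
$$\bar\Phi(s-m(s))=\bar F(s)/\pi_2\ge\bar\Phi(s),$$
so $m(s)\ge0$. Logarithmic differentiation gives
$$(1-m'(s))\,M(s-m(s))=f(s)/\bar F(s)\ge M(s)\ge M(s-m(s)),$$
because $f/\bar F$ is an average of $M(s)$ and $M(s+\Delta)$. Thus $m'\le0$, and cluster 2 is cohesive by Lemma 1. The reflected argument applies to cluster 1.

The total variation distance between any point mass and the Gaussian posterior at $x$ is at least $\min_jP^0(Y^*=j\mid X=x)$. The estimator has the same distribution under both laws. By the triangle inequality, the two values of (3) sum to at least the Bayes error. ∎

### B.2 Proof of Theorem 1

Condition on the training set. The Dvoretzky–Kiefer–Wolfowitz inequality [10] gives $\mathbb P(\sup_s|\hat H_j(s)-H_j(s)|>\varepsilon)\le2e^{-2n\varepsilon^2}$. Chernoff's bound, together with $\mathrm{KL}(q\|q')\ge(\sqrt q-\sqrt{q'})^2$ for Bernoulli laws, gives
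$$\mathbb P\big(|\hat H_j(s)^{1/2}-H_j(s)^{1/2}|>\varepsilon'\big)\le2e^{-n\varepsilon'^2}.$$
By a union bound, the event $\mathcal E=\{L_j\le H_j\le U_j\text{ on }\mathcal T\text{ for all }j\}$ has probability at least $1-\delta$.

On $\mathcal E$, take any separating $r$ and renumber the clusters as in Lemma 2. Lemma 1 gives
$$P_j(g_j>s)\ge\Phi(u_j-s)\quad\text{for }s\le r,\tag{7}$$
with equality at $s=r$. Since $u_j\ge a_j(r)$, this proves the second claim.

For $k\ne j$ and $s\ge-r$, the inequality $g_j+g_k\le0$ and (7) give
$$P_k(g_j>s)\le1-P_k(g_k>-s)\le\Phi(-u_k-s).\tag{8}$$
Since $H_j(s)=\sum_k\pi_kP_k(g_j>s)$, taking $s=r$ in (7) and (8) shows that $(\pi,u)\in\Theta_r$. If $\|t\|_\infty\le r$, taking $s=t_j$ shows that both entries of the $j$-th maximum in $\Gamma(t;\pi,u)$ are at most $\pi_jP_j(g_j>t_j)$. Hence $\mathrm{cov}_P(\mathcal C_t)\ge\Gamma(t;\pi,u)$. On $\mathcal E$, every certified $t$ therefore has coverage at least $1-\alpha$. ∎

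### B.3 Proof of Theorem 2

We work on $\mathcal E$, and all constants depend only on $(\Delta,\pi_1,\alpha,B)$. After swapping the scores if necessary, $\Delta':=\mu_1+\mu_2=\Delta-\vartheta$, and
$$H_j(s)=\pi_j\Phi(\mu_j-s)+\pi_k\Phi(-\mu_k-s).\tag{9}$$
Put $h=A(\psi_n+\varepsilon+\vartheta)$, where the constant $A\ge1$ is chosen last. Since sizes are at most 2, we may assume that $h$ is below any fixed positive constant. As $h\ge\varepsilon\ge n^{-1/2}$ and $h\ge\vartheta$, we may thus assume that $n$ is large and $\Delta'\ge\Delta/2$.

**Step 1: Reduction.** Choose $t_j=\mu_j-z_j-h_j\in\mathcal T$ with $h\le h_j\le2h$. Since $\Phi$ is $\frac12$-Lipschitz, (9) gives $\sum_jH_j(t_j)\le S^*+2h+\vartheta$. If $t$ is certified, the output has size at most $S^*+2h+\vartheta+4\varepsilon$. It therefore suffices to find a separating $r\ge r_0:=B+\max_j|z_j|+1$ such that $\Gamma(t;\cdot)\ge1-\alpha+1/n$ on $\Theta_r$.

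For $(w,u)\in\Theta_r$, put $\gamma=|w_1-\pi_1|$ and $\beta_j=(\mu_j-u_j)_+$. Let $j$ be a label with $w_j=\pi_j+\gamma$. In (6), use the first entry for $j$ and the second for $k$:
$$\begin{aligned}\Gamma&\ge w_j\big[\Phi(u_j-t_j)-\Phi(-u_j-t_k)\big]+L_k(t_k)\\&\ge w_j\big[\Phi(z_j+h_j)-\Phi(z_k+h_k-\Delta')\big]-w_j\beta_j+H_k(t_k)-2\varepsilon\\&=\sum_i\pi_i\Phi(z_i+h_i)+\gamma\big[\Phi(z_j+h_j)-\Phi(z_k+h_k-\Delta')\big]-w_j\beta_j-2\varepsilon.\end{aligned}$$
With $c_0=\min_i\min_{0\le y\le1}\phi(z_i+y)$, this yields
$$\Gamma\ge1-\alpha+c_0h+\gamma(\kappa_j-h-\vartheta)-w_j\beta_j-2\varepsilon.\tag{10}$$

**Step 2: A window in the tail.** Let $d\le\log n$ be an integer exceeding a large constant $d_0$, and put $\xi=e^{-\Delta'd}$. Call $d$ *resolved* if $L_j(s)$ and $U_j(s)$ are within $\xi H_j(s)$ of $H_j(s)$ for both $j$ and for $s\in\{d-1,d\}$.

Since $M(y)>y$, we have $\bar\Phi(y+\Delta')\le e^{-\Delta'y}\bar\Phi(y)$. Thus (9) gives $H_j(s)=\pi_j\Phi(\mu_j-s)(1+O(\xi))$ at these two points. For resolved $d$,
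$$L_j(d)/U_j(d-1)\ge e^{-C_1\xi}\rho_1(\mu_j-d)\ge\rho_1(\mu_j-d-2C_1\xi),$$
where we used $(\log\rho_1)'\ge\frac12$ on $(-\infty,B-d_0]$. Hence $a_j(r)\ge\mu_j-2C_1\xi$ for every $r\in\mathcal T\cap[0,d]$. For $d_0$ large, all such $r$ are separating, and
$$\beta_1,\beta_2\le2C_1\xi\quad\text{on }\Theta_r.\tag{11}$$
On $\Theta_d$, the first constraint in (5) also gives, for both $j$,
$$w_j\le\frac{U_j(d)}{\Phi(\mu_j-2C_1\xi-d)}\le\pi_j(1+C\xi)\,e^{2C_1\xi M(d+B+1)}.$$
Consequently,
$$\gamma\le Cd\,\xi\quad\text{on }\Theta_d.\tag{12}$$

**Step 3: The case $\kappa_2\le0$.** Take $r=d=\lfloor\ell-B-2\Delta-1\rfloor$. For $s\le d$,
$$H_j(s)\ge\pi_2\bar\Phi(\ell-2\Delta-1)\ge\frac{c\,e^{(2\Delta+1)\ell}}{n\ell}.$$
Since $\delta\ge1/n$, we have $\varepsilon'^2\le C\ell^2/n$. Therefore $\varepsilon'/H_j(s)^{1/2}=o(e^{-\Delta\ell})$, while $\xi\ge e^{-\Delta\ell}$. The square roots of $L_j$ and $U_j$ are within $2\varepsilon'$ of $H_j^{1/2}$, so $d$ is resolved.

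By (12), $\gamma\le c_0/2$ for large $n$. Now (10)–(12) give
$$\Gamma\ge1-\alpha+c_0h/2-C(1+|\kappa_2|\ell)e^{-\Delta'\ell}-\vartheta-2\varepsilon.$$
If $\vartheta\le1/\ell$, the exponential term is $O(\psi_n)$. Otherwise it is $O(\ell e^{-\Delta\ell/2})=O(1/\ell)=O(\vartheta)$. A large constant $A$ thus gives $\Gamma\ge1-\alpha+1/n$.

**Step 4: The case $\kappa_2>0$.** Put $\kappa=\min(\kappa_1,\kappa_2)\in(0,1)$. We show that the gain $\gamma\kappa_j$ in (10) pays for the loss $w_j\beta_j$, up to $O(\varepsilon)$.

Fix an integer $r\ge r_0$ such that, for all $y\in[r-B,r+B]$ and $\Delta'\in[\Delta/2,\Delta]$,
$$\max\{\bar\Phi(y),\ \phi(y+\Delta'-1/r)\}\le\tfrac\kappa8\,\phi(y+1/r).\tag{13}$$
This is possible because both terms on the left are $o(\phi(y+1/r))$, uniformly, as $r\to\infty$. Next fix an integer $d>\max(r,d_0)$ with $2C_1e^{-\Delta d/2}\le1/r$. This $d$ is resolved once $\varepsilon$ is small. By Step 2, $r$ is separating and $\beta_1,\beta_2\le1/r$ on $\Theta_r$.

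Let $j$ now be either label with $\beta_j>0$, and put $y=r-\mu_j$. The second constraint in (5), together with (9), gives
$$\pi_j\bar\Phi(y)+\pi_k\bar\Phi(y+\Delta')-2\varepsilon\le w_j\bar\Phi(y+\beta_j)+w_k\bar\Phi(y+\Delta'-\beta_k).$$
Using $w_j-\pi_j=\pi_k-w_k$ and the mean value theorem, we obtain
$$w_j\beta_j\,\phi(y+1/r)\le\gamma\bar\Phi(y)+w_k\beta_k\,\phi(y+\Delta'-1/r)+2\varepsilon.$$
This also holds when $\beta_j=0$. Divide by $\phi(y+1/r)$, apply (13), and sum over $j$. Then $W=w_1\beta_1+w_2\beta_2$ satisfies $W\le\kappa\gamma/4+W/2+C\varepsilon$, so $W\le\kappa\gamma/2+2C\varepsilon$.

We may assume that $h+\vartheta\le\kappa/2$. Then (10) becomes $\Gamma\ge1-\alpha+c_0h-C'\varepsilon$, and a large $A$ completes the proof. ∎

### B.4 Proof of Theorem 3

Put $b=\ell+\Delta$. A unit-variance normal law with mean in $[-\Delta,0]$ gives mass at most $2\bar\Phi(\ell)\le1/n$ to the complement of $[-b,b]$. We apply Lemma 3 on this interval.

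**Step 1: The case $\kappa_2>0$.** Let $\eta=\delta/\sqrt n$, $\tilde f_1=f_1$ and $\tilde f_2(s)=\pi_2\phi(s+\eta)$. Then $P'\in\mathcal P_2$, and Lemma 3 applies with $\zeta=O(b\eta)$ and $D=\pi_2[\Phi(z_2)-\Phi(z_2-\eta)]\asymp\eta$. For large $n$ and every $\mathcal C$,
$$\lambda\big(\mathrm{size}_{P^0}(\mathcal C)-S^*\big)\ge\mathrm{cov}_{P'}(\mathcal C)-(1-\alpha)+c\psi_n.\tag{14}$$
The Kullback–Leibler divergence between the two labeled samples is $n\pi_2\eta^2\le\delta^2$. By Pinsker's inequality, their total variation distance is at most $\delta$. Validity at $P'$ thus implies that $\mathrm{cov}_{P'}(\hat{\mathcal C})\ge1-\alpha$ with probability at least $1-2\delta$ under $P^0$. This proves (a) in this case.

**Step 2: Transferring weight when $\kappa_2\le0$.** Here $\pi_1>\pi_2$. Let $\omega=\pi_1\bar\Phi(b+\Delta)/\bar F(b)\asymp e^{-\Delta b}$. Define $\eta\in(0,\Delta)$ and $\tilde\pi_2$ by
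$$M(b+\eta)=\frac{f(b)}{\bar F(b)}=(1-\omega)M(b)+\omega M(b+\Delta),$$
$$\tilde\pi_2=\frac{\bar F(b)}{\bar\Phi(b+\eta)}=\frac{\pi_2}{1-\omega}\exp\int_b^{b+\eta}M(s)\,ds.$$
Since $M'(s)\to1$ and $M(s)/s\to1$,
$$\eta\asymp e^{-\Delta\ell},\qquad \gamma:=\tilde\pi_2-\pi_2\asymp\ell e^{-\Delta\ell}.\tag{15}$$
Put $\tilde\pi_1=1-\tilde\pi_2$, which exceeds $\pi_2$ for large $n$. Define $P'$ by
$$\tilde f_2(s)=\tilde\pi_2\,\phi(s+\eta),\qquad \tilde f_1=(f-\tilde f_2)\,1_{(-\infty,b)}.$$

By construction, $f(b)=\tilde f_2(b)$ and $\int_b^\infty(f-\tilde f_2)=0$. The ratio $f/\tilde f_2$ is a positive combination of two exponentials and is strictly convex. It equals 1 at $b$ and must be below 1 somewhere to the right of $b$. Hence it exceeds 1 on $(-\infty,b)$. Thus $\tilde f_1\ge0$, and its total mass is $\tilde\pi_1$.

The $X$-marginals of $P'$ and $P^0$ agree wherever the first coordinate is below $b$. The total variation distance between the two unlabeled samples is therefore at most
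$$2n\bar F(b)\le2n\phi(b)/b=O(e^{-\Delta\ell}/\ell)=o(\psi_n).\tag{16}$$

**Step 3: $P'$ belongs to $\mathcal P_2$.** Cluster 2 is Gaussian. Let $m$ be the local center of the law $\tilde f_1/\tilde\pi_1$. It is finite below $b$ and equals $-\infty$ on $[b,\infty)$. By Lemma 1, it suffices to show that $m(s_1)<v$ implies $m(s)<v$ whenever $s_1<s<b$ and $v\in\mathbb R$. We use a variation-diminishing argument in the style of [7].

The inequality $m(s)<v$ is equivalent to $G(s)<0$, where
$$G(s)=\frac{\bar F(s)-\tilde\pi_2\bar\Phi(s+\eta)}{\tilde\pi_1}-\Phi(v-s)=\int\phi(y-s)N(y)\,dy.$$
Here $N(y)=N_0(y)-1\{y<v\}$, with
$$N_0=\begin{cases}1&\text{on }(-\infty,-\Delta),\\-\gamma/\tilde\pi_1&\text{on }[-\Delta,-\eta),\\ \pi_2/\tilde\pi_1&\text{on }[-\eta,0),\\0&\text{on }[0,\infty).\end{cases}$$
Since $\pi_2\le\tilde\pi_1$, we have $N\le0$ on $J=[-\Delta,\max(v,-\eta))$ and $N\ge0$ elsewhere.

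As functions of $y$, the ratios $\phi(y-s_1)/\phi(y-s)$ and $\phi(y-b)/\phi(y-s)$ are a decreasing and an increasing exponential. By Cramer's rule, there are $A_1,A_2>0$ such that
$$q(y)=\frac{A_1\phi(y-s_1)+A_2\phi(y-b)}{\phi(y-s)}-1$$
vanishes at both endpoints of $J$. As $q$ is convex, $qN\ge0$ everywhere. Integrating against $\phi(y-s)$ gives
$$G(s)\le A_1G(s_1)+A_2G(b).$$
Since $G(b)=-\Phi(v-b)<0$, we conclude that $G(s_1)<0$ implies $G(s)<0$, as required.

**Step 4: Conclusion.** On $[-b,b]$, we have $e_1=-e_2$ and
$$\tilde f_2/f_2=(\tilde\pi_2/\pi_2)e^{-\eta s-\eta^2/2}=1+O(b\eta).$$
The two laws give the same mass to this interval. Lemma 3 therefore applies with $\zeta=O(b\eta)$, and its remainder is $o(\eta)$. Since $R_1\subset(-\infty,b)$ for large $n$,
$$D=\pi_2\kappa_2-\tilde\pi_2\big[\Phi(z_2-\eta)-\Phi(z_1-\Delta+\eta)\big]\ge\gamma|\kappa_2|+c\eta.$$
By (15), the right side has order $\psi_n$, both for $\kappa_2=0$ and for $\kappa_2<0$. Thus (14) holds for this $P'$ as well.

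Part (a) now follows from (16), as in Step 1. For (b), validity at $P'$ and (16) give $\mathbb E\,\mathrm{cov}_{P'}(\hat{\mathcal C})\ge1-\alpha-o(\psi_n)$ when the data come from $P^0$. Taking expectations in (14) completes the proof. ∎
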